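\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp rate exponents for location-scale-shape mixtures with log-concave sub-populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dirichlet process mixtures of skew-normal kernels were introduced to describe populations made of a few asymmetric groups. They are known to be consistent, but consistency does not tell whether the shape parameter improves on the Gaussian kernel. We answer this question when the true density on $\R^d$ is a finite mixture of log-concave densities and the base measure is normal-inverse-Wishart with fixed hyperparameters. Up to logarithmic factors, the worst-case posterior rate in squared Hellinger distance is $n^{-2/(d+5)}$ for Gaussian kernels and $n^{-2/(d+3)}$ for skew-normal kernels with a normal prior on the shape. These rates are exact at each density of the class that lives on a half-line or a strongly convex body and jumps to zero along part of its boundary. Examples are the exponential law and a normal law truncated to an ellipsoid. At such densities and for $d\ge2$, no prior on the shape improves the exponent $2/(d+3)$ of the posterior risk, and the number of occupied clusters grows at least polynomially under both kernels. The upper bounds rest on a new approximation of log-concave densities by skew-normal mixtures with positive weights.
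\end{abstract}

\noindent\textbf{Keywords:} Dirichlet process; log-concavity; lower bounds; posterior contraction; skew-normal distribution

\section{Introduction}

A Dirichlet process mixture (DPM) represents a density as
\begin{equation}\label{eq:dpm}
f(x)=\sum_{i=1}^\infty \pi_i f_{\theta_i}(x),\qquad \theta_i\stackrel{iid}{\sim}P_0,\qquad \pi\sim\mathrm{Stick}(\alpha),
\end{equation}
where $f_\theta$ is a kernel and $P_0$ a base measure. The usual choice is a Gaussian kernel with a conjugate base measure for location and scale (Lo, 1984; Escobar and West, 1995). When the sub-populations are asymmetric, several Gaussian kernels are spent on each of them (Fr\"uhwirth-Schnatter and Pyne, 2010).

For this reason Canale and Scarpa (2013) studied \eqref{eq:dpm} with the skew-normal kernel of Azzalini (1985) and a normal prior on its shape. They established large support and strong consistency on the real line. In their simulations the two kernels fitted about equally well, and the skew-normal one often occupied fewer clusters. They left the multivariate case open. Since both priors are consistent, a theoretical comparison has to be made through rates, with upper and lower bounds, at sub-populations that belong to neither parametric family.

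The available rates do not allow this comparison. For H\"older densities, Gaussian mixtures with a common scale are nearly minimax (Shen et al., 2013). For location-scale mixtures with an inverse-Wishart base measure, Canale and De Blasi (2017) obtained the slower upper bound $n^{-2\beta/(2\beta+d+2)}$ in squared Hellinger distance, without a lower bound. Neither result covers jumps. The rates of Ho and Nguyen (2019) concern the parameters of well-specified finite skew-normal mixtures.

A standard nonparametric model for a group of unknown shape is a log-concave density (Cule et al., 2010). It allows skewness, unbounded derivatives and an unknown convex support. The minimax rate in squared Hellinger distance is $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$, up to logarithms (Kim and Samworth, 2016; Kur et al., 2019). Mariucci et al.\ (2020) nearly attain it for $d=1$ with a prior built on log-concave densities.

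In this paper we determine the rate exponents of both conjugate DPMs over finite mixtures of log-concave densities, in every dimension and for fixed hyperparameters. In squared Hellinger distance and up to logarithms, they are
\[
n^{-2/(d+5)}\ \text{ for Gaussian kernels},\qquad n^{-2/(d+3)}\ \text{ for skew-normal kernels}.
\]
The upper bounds are uniform under bounds on the number, means and covariances of the groups. The lower bounds hold at every single density of the class that has an \emph{edge}, a jump at a curved support boundary defined in Section~2.3. For exponential data, the fourth scenario of Canale and Scarpa (2013), the rates are $n^{-1/3}$ and $n^{-1/2}$. So the near equivalence seen in small samples does not persist. For $d\ge2$ we also show that, at an edge, no other prior on the shape gives a better exponent, and that even one truncated group is split into polynomially many clusters.

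The exponents have a simple explanation. A Gaussian kernel that resolves a jump to within a width $s$ has precision $s^{-2}$, and this is also its negative log prior mass. A skew-normal kernel with scale $\omega$ and shape $\lambda$ has a side of width $\omega/\lambda$ and costs $\omega^{-2}+\lambda^2$. This is of order $s^{-1}$ when $\omega=\sqrt s$. A curved boundary takes $s^{-(d-1)/2}$ kernels, and the total cost has to be balanced against $ns$.

The main difficulty is to realize this balance with positive weights, for a density that may be steep at all scales and in unknown directions. We build a sharp step from short skew-normal kernels by a renewal argument. We then place such steps along the level sets of the density, with a resolution selected on a dyadic tree. Locally flat steps and the scaling $s\times\sqrt s$ are familiar from wedgelets and curvelets (Donoho, 1999; Cand\`es and Donoho, 2004). Erb et al.\ (2019) reproduce curvelet rates in the plane with Gaussians, but their coefficients are signed and their scales carry no cost. Our statistical arguments adapt the stick-breaking sieve of Shen et al.\ (2013), the square-root bound of Walker (2004), and the use of small prior mass for lower bounds in Castillo (2008).

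Section 2 describes the priors and the true densities. Section 3 contains the approximation theorem and the rates. Section 4 treats arbitrary shape priors and the number of clusters, and Section 5 is a short discussion. The longer proofs are in the Appendix.

\section{Models}

\subsection{The multivariate skew-normal distribution}

Let $\phi_\Omega$ be the $N(0,\Omega)$ density and $\Phi$ the standard normal distribution function. We write $|\cdot|$ for the Euclidean norm or for volume, and $\|\cdot\|$ for the operator norm. For $\theta=(\xi,\Omega,\lambda)$, with $\xi,\lambda\in\R^d$ and $\Omega$ positive definite, the $SN(\xi,\Omega,\lambda)$ density (Azzalini and Dalla Valle, 1996) is
\[
f_\theta(x)=2\phi_\Omega(x-\xi)\,\Phi\{\lambda^T\Omega^{-1/2}(x-\xi)\}.
\]
The value $\lambda=0$ gives the normal density. An invertible affine map with linear part $A$ preserves the family, sends $\Omega$ to $A\Omega A^T$ and leaves $|\lambda|$ unchanged. For $d=1$, $v,\omega>0$ and independent standard normal $Z,Z'$,
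\begin{equation}\label{eq:conv}
\mu+vZ+\omega|Z'|\sim SN(\mu,\,v^2+\omega^2,\,\omega/v).
\end{equation}

\subsection{Mixtures of skew-normals}

Let $\Pi$ be the prior \eqref{eq:dpm}, with $\pi_i=V_i\prod_{j<i}(1-V_j)$ and $V_i$ iid Beta$(1,\alpha)$. Under $P_0$,
\[
\Omega^{-1}\sim\mathrm{Wishart}(\nu_0,\Sigma_0),\qquad \xi\mid\Omega\sim N(\xi_0,\kappa\Omega),\qquad \lambda\sim P_\lambda\ \text{ independently},
\]
where $\nu_0>d-1$. All hyperparameters, including $\alpha$, are fixed. We consider three kinds of shape prior, each with an index $r$.
\begin{itemize}
\item[(P1)] $\lambda=0$, the Gaussian DPM. Here $r=\infty$.
\item[(P2)] $P_\lambda$ has density proportional to $\exp(-c|\lambda|^r)$, with $2\le r<\infty$.
\item[(P3)] $d\ge2$ and $P_\lambda$ has a density bounded below by $c\exp(-C|\lambda|^2)$, for example a Cauchy or Student density. Here $r=2$.
\end{itemize}
For $d=1$, (P2) with $r=2$ is the base measure of Canale and Scarpa (2013). Put
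\begin{equation}\label{eq:rate}
\gamma=\frac{2r}{r+2}\quad(\gamma=2\text{ if }r=\infty),\qquad \delta_n=n^{-2/(d+1+2\gamma)}.
\end{equation}
Then $\gamma\in[1,2]$ and $n\delta_n=\delta_n^{-(d-1)/2-\gamma}$.

\subsection{Log-concave sub-populations}

Fix $J,M\ge1$. Let $\mathcal F$ be the class of mixtures of at most $J$ log-concave densities on $\R^d$, each with mean of norm at most $M$ and covariance eigenvalues in $[1/M,M]$. Every finite mixture of log-concave densities belongs to such a class. We take log-concave densities to be upper semicontinuous. If one has mean zero and identity covariance, then
\begin{equation}\label{eq:env}
f(x)\le Ce^{-c|x|}\ \text{ for all }x,\qquad f(x)\ge c\ \text{ for }|x|\le c,
\end{equation}
with positive constants depending only on $d$ (Kim and Samworth, 2016).

We say that $f_0$ has an \emph{edge} if it vanishes outside a closed set $D$ and is bounded away from zero on $D\cap U$, where $U$ is an open ball centred on $\partial D$. For $d=1$, $D$ must be a half-line. For $d\ge2$, $D$ must be strongly convex, that is, an intersection of balls of a common radius $R_0$ with nonempty interior. The exponential law has an edge. So does any normal or skew-normal law truncated to an ellipsoid.

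\section{Approximation and posterior contraction}

Let $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The positive constants $c,C$ may change from line to line. They depend on $d,J,M$ and the prior, and in lower bounds also on $f_0$. We write $a\preceq b$ for $a\le CL^Cb$, where $L$ is $\log(1/h)$, $\log(1/\tau)$ or $\log n$ according to the parameter in use.

The first result approximates a density in $\mathcal F$ while controlling the total prior cost of the kernels.

\begin{theorem}\label{th:approx}
Let $f\in\mathcal F$ and $r\in[2,\infty]$. For all small $h>0$ there is a mixture $g=\sum_{i\le k}p_if_{\theta_i}$ with $d_H^2(f,g)\preceq h$, $|\xi_i|+\|\Omega_i\|\preceq1$ and
\begin{equation}\label{eq:budget}
\sum_{i\le k}\big(1+\|\Omega_i^{-1}\|+|\lambda_i|^r\big)\preceq h^{-(d-1)/2-\gamma},\qquad
k\preceq h^{-\max\{(d+1)/4,\,(d-1)/2\}}.
\end{equation}
If $r=\infty$, all the $\lambda_i$ are zero and the term $|\lambda_i|^r$ is omitted.
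\end{theorem}

The next lemma gives a converse at an edge.

\begin{lemma}\label{lem:edge}
Let $f_0$ have an edge. There is $c>0$ such that the following holds for all small $\tau$, with $L=\log(1/\tau)$. Let $g=\sum_{i\le k}p_if_{\theta_i}+g'$ be a density, where $p_i\ge0$, $g'\ge0$, $\int g'\le c\tau$ and $d_H^2(f_0,g)\le c\tau$. Then at least $c(L^2\tau)^{-(d-1)/2}$ of the $\theta_i$ satisfy
\begin{equation}\label{eq:active}
(1+|\lambda_i|)\,\|\Omega_i^{-1}\|^{1/2}\ge\frac1{L\tau}
\qquad\text{and, if }d\ge2,\qquad \|\Omega_i^{-1}\|\ge\frac c{L^2\tau}.
\end{equation}
\end{lemma}

Thus the first bound in \eqref{eq:budget} is optimal up to logarithms, and for $d\ge3$ so is the second. In particular, for $d\ge3$ skewness does not change the exponent of the number of kernels needed at an edge. It lowers their prior cost.

Now let $X_1,\dots,X_n$ be iid from $f_0\in\mathcal F$. Write $\Pi_n$ for the posterior and $m_n=\int\prod_if(X_i)\,d\Pi(f)$ for the marginal likelihood. By \eqref{eq:env}, $f_0$ has mass at most $n^{-3}$ outside a ball $\B_n=\{|x|\le C\log n\}$. Let $\bar f_0$ be its normalized restriction to $\B_n$. Replacing $f_0$ by $\bar f_0$ changes the law of the sample by $O(n^{-2})$ in total variation and the likelihood by a factor $1+o(1)$. Also $d_H^2(f_0,\bar f_0)=O(n^{-3})$. In the proofs we therefore sample from $\bar f_0$, and we put $\mathcal L_n(f)=\prod_if(X_i)/\bar f_0(X_i)$.

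\begin{lemma}\label{lem:evidence}
Under (P1), (P2) or (P3) there is $C$ such that, with $N_n=\lceil n\delta_n\log^Cn\rceil$, the probability that $\int\mathcal L_n\,d\Pi\ge e^{-N_n}$ tends to one, uniformly over $\mathcal F$.
\end{lemma}

Let $\cost(\theta)=\|\Omega^{-1}\|+|\lambda|^r$ under (P2), and $\cost(\theta)=\|\Omega^{-1}\|$ otherwise. For an integer $N$ and a large constant $C_0$, define the sieve
\[
\mathcal S_N=\Big\{\sum_{i>N}\pi_i\le n^{-2},\ \ \sum_{i\le N}\cost(\theta_i)\le C_0N\Big\}.
\]

\begin{lemma}\label{lem:sieve}
For any law $P_\lambda$, all large $n$, $\log^2n\le N\le n$ and $\tau>0$,
\[
E\Big(\int_{\mathcal S_N^c}\mathcal L_n\,d\Pi\Big)^{1/2}\le2e^{-N/2},\qquad
E\Big(\int_{\mathcal S_N\cap\{d_H^2(\bar f_0,f)\ge\tau\}}\mathcal L_n\,d\Pi\Big)^{1/2}\le n^{CN}e^{-n\tau/2}.
\]
\end{lemma}

These results combine into the main theorem.

\begin{theorem}\label{th:main}
Assume (P1), (P2) or (P3), and let $\delta_n$ be as in \eqref{eq:rate}. There is $C$ such that
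\begin{itemize}
\item[(i)] $\sup_{f_0\in\mathcal F}E\,\Pi_n\{d_H^2(f_0,f)>\delta_n\log^Cn\}\to0$.
\end{itemize}
If moreover $f_0\in\mathcal F$ has an edge, then
\begin{itemize}
\item[(ii)] $E\,\Pi_n\{d_H^2(f_0,f)<\delta_n\log^{-C}n\}\to0$;
\item[(iii)] with probability tending to one,
\[
n\delta_n\log^{-C}n\le\log\frac{\prod_if_0(X_i)}{m_n}\le n\delta_n\log^Cn.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sieve} with $N=3N_n$ and $n\tau$ a large multiple of $N\log n$. By Markov's inequality and Lemma~\ref{lem:evidence}, the posterior concentrates on $\mathcal S_{3N_n}\cap\{d_H^2(\bar f_0,f)<\tau\}$. This gives (i).

Suppose that $f_0$ has an edge. A parameter satisfying \eqref{eq:active} has $\tau^{-\gamma}\preceq\cost(\theta)$. Under (P1) and (P2) this follows from the first inequality in \eqref{eq:active}, and under (P3) from the second. Take $\tau=(N\log^An)^{-2/(d-1+2\gamma)}$ with $A$ large, so that $n^{-2}=o(\tau)$. By Lemma~\ref{lem:edge}, a density $f$ with $\sum_{i>N}\pi_i\le n^{-2}$ and $d_H^2(f_0,f)\le c\tau$ has $\sum_{i\le N}\cost(\theta_i)>C_0N$. Hence
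\begin{equation}\label{eq:far}
d_H^2(f_0,f)\ge N^{-2/(d-1+2\gamma)}\log^{-C_1}n\qquad\text{on }\mathcal S_N,
\end{equation}
with $C_1$ independent of $N$. The choice $N=3N_n$ gives (ii).

Finally let $N=\lceil n\delta_n\log^{-C_1-2}n\rceil$. By \eqref{eq:far}, all of $\mathcal S_N$ is at squared distance at least $\delta_n\log^{-C_1}n$ from $f_0$. Lemma~\ref{lem:sieve} then yields
\begin{equation}\label{eq:evup}
E\Big(\int\mathcal L_n\,d\Pi\Big)^{1/2}\le3e^{-N/2}.
\end{equation}
Markov's inequality gives the lower bound in (iii), and Lemma~\ref{lem:evidence} gives the upper bound.
\end{proof}

By (iii), at an edge the log Bayes factor of the skew-normal DPM ($r=2$) against the Gaussian DPM is positive and of order $n^{(d+3)/(d+5)}$, up to logarithms.

\section{Shape prior and clustering}

Theorem~\ref{th:main} shows that exponential power tails lighter than normal lose a power of $n$. For $d\ge2$ it also shows that heavier tails gain nothing in the exponent. The reason is that a kernel at a curved edge must be short along the boundary, whatever its shape. The same obstruction applies to every shape prior.

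\begin{theorem}\label{th:any}
Let $d\ge2$, let $f_0\in\mathcal F$ have an edge, and let $P_\lambda$ be any probability law on $\R^d$. There is $C$ such that the posterior risk $\mathcal R_n=E\int d_H^2(f_0,f)\,d\Pi_n(f)$ satisfies
\[
\limsup_{n\to\infty}\ n^{2/(d+3)}(\log n)^C\,\mathcal R_n=\infty.
\]
\end{theorem}

\begin{proof}
The support of $f_0$ is bounded, so $\bar f_0=f_0$ for large $n$. With $\gamma=1$, the proof of \eqref{eq:evup} uses only Lemma~\ref{lem:sieve} and the second inequality in \eqref{eq:active}. It therefore holds for any $P_\lambda$.

Let $\hat f_j$ be the posterior mean density after $j$ observations. By the chain rule, used as in Barron (1998), and Jensen's inequality,
\[
\sum_{j<n}E\,KL(f_0,\hat f_j)=-E\log\int\mathcal L_n\,d\Pi\ge c\,n^{1-2/(d+3)}\log^{-C_1-2}n .
\]
The P\'olya urn gives $\hat f_j\ge\alpha(\alpha+j)^{-1}\int f_\theta\,dP_0$. The last integral is positive and lower semicontinuous, so it is bounded below on $D$. By \eqref{eq:kl} in the Appendix and the convexity of $d_H^2$, we get $E\,KL(f_0,\hat f_j)\le C\mathcal R_j\log n$ for $j<n$. A bound $\mathcal R_j=O(j^{-2/(d+3)}\log^{-C_1-4}j)$ would contradict the display.
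\end{proof}

Let $K_n$ be the number of occupied clusters, that is, of distinct kernels to which the observations are allocated.

\begin{corollary}\label{cor:clusters}
Let $d\ge2$ and let $f_0\in\mathcal F$ have an edge. Under (P1), (P2) or (P3) there is $C$ such that
\[
E\,\Pi_n\{K_n<\delta_n^{-(d-1)/2}\log^{-C}n\}\to0.
\]
\end{corollary}

\begin{proof}
Given the data and the latent parameters, the weight outside the occupied kernels is Beta$(\alpha,n)$. It thus exceeds $\delta_n$ with probability at most $\alpha/(n\delta_n)\to0$. Apply Lemma~\ref{lem:edge} to the occupied kernels, with $c\tau$ equal to the bound in Theorem~\ref{th:main}(i).
\end{proof}

With a normal prior on the shape, a single group truncated to an ellipsoid therefore occupies at least $n^{(d-1)/(d+3)}$ clusters, up to logarithms.

\section{Discussion}

For log-concave sub-populations, the shape parameter improves the worst-case rate of the conjugate DPM by a power of $n$ in every dimension. For $d\ge2$ it closes half of the gap between $d+5$ and the minimax value $d+1$ in the denominator of the exponent. No choice of $P_\lambda$ closes the rest. The gain is one of fit, and for $d\ge2$ it does not make the clusters correspond to truncated sub-populations.

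Several questions remain. We have not tracked the powers of $\log n$, and we have not treated hyperpriors or data-dependent hyperparameters. Corollary~\ref{cor:clusters} is only a lower bound, so it does not say which kernel occupies more clusters. The exact $L_1$ rates, and the effect of heavy-tailed shape priors for $d=1$, are also not determined here.

\section*{Appendix}

Up to the end of the proof of Theorem~\ref{th:approx}, $L=\log(1/h)$. A quantity is \emph{negligible} if it is at most $Ce^{-cL^2}$, and $\eps$ denotes such a quantity, possibly different at each occurrence. Multiplying by a power of $1/h$ keeps it negligible. We write $\|\nu\|$ for the mass of a measure.

Call $\int N(\mu,v^2)\,\nu(d\mu,dv)$ a \emph{conic mixture} if $\|\nu\|\le h^{-C}$ and $\nu$ is carried by pairs with $|\mu|\preceq v$ and $v_0\le v\le v_1$, where $h^C\le v_0\le v_1\le h^{-C}$. The first lemma is the moment matching argument of Ghosal and van der Vaart (2001).

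\begin{lemma}\label{lem:discrete}
(a) Let $\nu$ be a finite measure on a cube of side $\preceq\sigma$ in $\R^q$. There is a measure $\nu'$ of the same mass, with $\preceq1$ atoms in the cube, such that $\|(\nu-\nu')*\phi_{\sigma^2I}\|_\infty\le\eps\sigma^{-q}\|\nu\|$.

(b) The density of a conic mixture is uniformly within $\eps$ of that of a conic mixture with $\preceq1$ terms and the same $v_0,v_1$.
\end{lemma}

\begin{proof}
(a) Cut the cube into $\preceq1$ cubes of side at most $\sigma$, and let $k=\lceil L^2\rceil$. On each of them, Carath\'eodory's theorem gives a measure with $\preceq1$ atoms and the same moments of degree less than $k$. Directional derivatives of order $k$ of $\phi_{\sigma^2I}$ are bounded by $C\sigma^{-q-k}\sqrt{k!}$. Taylor's formula bounds the error by $C\sigma^{-q}\|\nu\|q^{k/2}/\sqrt{k!}$.

(b) Split the range of $v$ into $\preceq1$ intervals $[\sigma,2\sigma)$, with $\sigma=2^jv_0$. On each, write $N(\mu,v^2)=N(\mu,v^2-\sigma^2)*N(0,\sigma^2)$. The first factor has negligible mass outside an interval of length $\preceq\sigma$ centred at zero, so (a) applies.
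\end{proof}

The next lemma builds a step of width $s$ from kernels whose scale $\omega$ may be much larger than $s$.

\begin{lemma}\label{lem:step}
Let $h\le s\le\omega\le1$. There is a positive combination $S$ of $\preceq1$ univariate densities, with total weight at most $h^{-C}$, such that
\begin{equation}\label{eq:step}
\I\{s\le t\le1/h\}-\eps\le S(t)\le\I\{t\ge0\}+\eps,\qquad t\in\R.
\end{equation}
Each density is either normal with standard deviation at least $\omega/(2L)$, or $SN(\mu,\tilde\omega^2,\lambda)$ with $|\mu|\preceq\omega$, $\omega\le\tilde\omega\preceq\omega$ and $0\le\lambda\le L\omega/s$. If $\omega=s$, normal densities suffice.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal and $\zeta=1+Z/L$. For $p\in\{0,1\}$, the measure $\int_0^{2T}N(\mu,\mu^2/L^2)\,\mu^p\,d\mu$ is the image of $\mu^pd\mu\otimes\mathrm{law}(\zeta)$ under $(\mu,\zeta)\mapsto\mu\zeta$. Its part with $|Z|\le L/2$ has density
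\[
t^p\,E\big[\zeta^{-p-1}\I\{0<t<2T\zeta\};\ |Z|\le L/2\big].
\]
Divide the measure by $E[\zeta^{-p-1};|Z|\le L/2]$ and call the result $\Lambda_{p,T}$. For $T\le2/h$, it differs by a negligible mass from a measure whose density lies between $t^p\I_{(0,T)}$ and $t^p\I_{(0,\infty)}$.

Put $\Lambda=\Lambda_{0,2/h}$. Suppose that the law of $Y$ is a mixture of normals with standard deviations at least $s/L$, and that $P(Y<-1/h)\le\eps$. Then the density $S_Y$ of $\Lambda*\mathrm{law}(Y)$ satisfies
\begin{equation}\label{eq:SY}
P(Y\le t)\I\{t\le1/h\}-\eps\le S_Y(t)\le P(Y\le t)+\eps.
\end{equation}
Let $Y_0\sim N(s/2,s^2/L^2)$, so that $P(Y_0\notin[0,s])\le\eps$. Then $S_{Y_0}$ satisfies \eqref{eq:step} and is conic with $v_0=s/L$. By Lemma~\ref{lem:discrete}(b), this settles the case $\omega=s$.

In general, let $T_1,T_2,\dots$ be iid and independent of $Y_0$, with law proportional to $e^{-t^2/2}\Lambda_{1,L}(dt)$. This law is within $\eps$ in total variation of the Rayleigh law, whose survival function on $[0,\infty)$ is $\psi(t)=e^{-t^2/2}\I\{t\ge0\}$. Multiplication by $e^{-t^2/2}$ turns $N(\mu,v^2)$ into a multiple of $N(\mu/(1+v^2),v^2/(1+v^2))$. So $T_i=\mu_i+v_iZ_i$, where $Z_i$ is standard normal and independent of $(\mu_i,v_i)$, $0<\mu_i\le Lv_i$ and $v_i\le1$. Moreover,
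\[
P\{v_i\ge1/(2L)\}\ge P(T_i>1)-P(Z_i>L)\ge1/2.
\]
Let $Y_j=Y_0+\omega(T_1+\dots+T_j)$ and $k=\lceil L^2\rceil$. Telescoping, which amounts to conditioning on the last renewal before $t$, gives
\begin{equation}\label{eq:renewal}
P(Y_0\le t)=\sum_{j<k}E\,\psi\{(t-Y_j)/\omega\}+P(Y_k\le t)+O(\eps).
\end{equation}
Given the $(\mu_i,v_i)$, the variable $Y_j$ is normal with a standard deviation $v\in[s/L,\omega\sqrt{k+1}]$ and a mean in $[0,Lv\sqrt{k+1}]$. Thus $\sum_{j<k}\mathrm{law}(Y_j)$ is conic. Discretize it by Lemma~\ref{lem:discrete}(b) and convolve with $\psi(\cdot/\omega)$. By \eqref{eq:conv}, the sum in \eqref{eq:renewal} becomes a combination of skew-normal densities of the stated kind.

Replace $P(Y_k\le t)$ in \eqref{eq:renewal} by $S_{Y_k}(t)$, using \eqref{eq:SY}. Discard the event that $v_i<1/(2L)$ for all $i\le k$, which has probability at most $2^{-k}$. What remains of $S_{Y_k}$ is conic with $v_0=\omega/(2L)$, and we discretize it as well.
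\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
We may take $h=4^{-m_*}$ for an integer $m_*$. On pairs of nonnegative functions, $d_H^2$ is homogeneous and subadditive, so we may assume that $f$ is log-concave.

It is enough to find a positive combination $g$ of kernels that satisfies \eqref{eq:budget} and $d_H^2(f,g)\preceq h$. Indeed, take a ball $\{|x|\le CL\}$ outside which $f$ has mass at most $h$, and delete the kernels that give this ball mass less than $1/2$. Their total weight is $\preceq h$. The others have $|\xi_i|+\|\Omega_i\|\preceq1$, because $f_\theta\le2\phi_\Omega(\cdot-\xi)$. Normalizing then preserves the error bound.

\emph{Step 1: localization.} By \eqref{eq:env}, after an affine map that is bounded together with its inverse, $f$ is a bounded multiple of $e^{-V}$. Here $V\ge0$ is convex, $V(x)\ge c|x|-C$, and $V\le C$ for $|x|\le4$. The compact convex set $K=\{V\le L\}$ lies between the balls of radii $4$ and $R=CL$ centred at zero, and $\int_{K^c}e^{-V}\preceq h$.

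Consider the $\preceq1$ points $x_0\in L^{-3}\Z^d$ with $|x_0|\le R+1$, and the windows $W_0(x)=\exp(-L^4|x-x_0|^2/2)$. By Poisson summation, the windows add up to $(2\pi L^2)^{d/2}(1+O(\eps))$ on $K$. So it suffices to approximate $\I_Ke^{-V}W_0$ for one $x_0$.

Rotate the axes so that $x=(y,z)\in\R^{d-1}\times\R$ and $x_0=(0,z_0)$ with $z_0\le0$. Then $\I_Ke^{-V}W_0=FW$, where
\[
F=\I_Ke^{L(z-z_0)-V},\qquad W=W_0\,e^{-L(z-z_0)}\le2.
\]
Let $\B$ be the ball of radius $1/L$ centred at $x_0$. Both $W$ and $FW$ have negligible integrals outside $\B$. On $\B$, either $F=0$ or $e^{-L-1}\le F\le e$.

For $|y|\le2$ we have $F(y,2)\ge e^L$. Hence, for $b\le L$, the function $u_b(y)=\min\{z:F(y,z)\ge e^b\}$ is convex on $|y|\le2$, with values in $[-R,2]$. Its Lipschitz constant on $|y|\le1$ is therefore $\preceq1$. It is nondecreasing in $b$. By convexity of the level sets, on $\B$ we have
\[
I_b:=\I\{z\ge u_b(y)\}=\I\{F\ge e^b\}.
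\]

\emph{Step 2: a tree of levels.} For $0\le m\le m_*$ put
\[
\eta_m=2^{-m},\qquad s_m=h/\eta_m\in[h,\sqrt h],\qquad \rho_m=\sqrt{s_m},\qquad \omega_m=s_m^{\gamma/2}\in[s_m,\rho_m].
\]
The \emph{levels} are the multiples of $\sqrt h$ in $[b_0,1]$, where $b_0=-\lceil L\rceil-1$. With $w_{b_0}=e^{b_0}$ and $w_b=e^b-e^{b-\sqrt h}$ for $b>b_0$,
\begin{equation}\label{eq:levels}
0\le F-\sum_bw_bI_b\le\sqrt h\,F\qquad\text{on }\B.
\end{equation}
The \emph{depth} of $b$ is the least $m$ with $b\in\eta_m\Z$. There are $\preceq1/\eta_m$ levels of depth $m$. For such a level let $b^+=b+\eta_m$. If $m\ge1$, then $b^+$ is a level of smaller depth, and we call $b$ a child of $b^+$. By induction, $b$ and its descendants lie in $(b-\eta_m,b]$, so their weights sum to at most $\eta_me^b$.

\emph{Step 3: flat steps.} Tile $\R^{d-1}$ by cubes of side $\rho_m$, and let $\mathcal Q_m$ consist of those with centre in $|y|\le1/2$. Write $3Q$, $5Q$, $6Q$ for concentric dilates, and put $\chi_Q=\I_Q*\phi_{(\rho_m/L)^2I}$. Then $\sum_Q\chi_Q\le1$ everywhere, $\sum_Q\chi_Q\ge1-\eps$ for $|y|\le1/L$, and $\chi_Q\le\eps$ outside $3Q$. For $d=1$ there is one trivial cube, with $|Q|=\chi_Q=1$.

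For $b$ of depth $m$ and $Q\in\mathcal Q_m$, let $\ell_{b,Q}$ and $\ell_{b^+,Q}$ be supporting affine functions of $u_b$ and $u_{b^+}$ at the centre $y_Q$. Define
\[
\Delta_{b,Q}=s_m+\max_{6Q}(u_b-\ell_{b,Q})+\max_{6Q}(u_{b^+}-\ell_{b^+,Q}).
\]
We claim that
\begin{equation}\label{eq:flat}
\sum_{Q\in\mathcal Q_m}\Delta_{b,Q}\,|Q|\preceq s_m.
\end{equation}
This is clear for $d=1$. For $d\ge2$, each maximum is attained at a vertex. So it is at most the sum, over $v\in\{\pm3\rho_m\}^{d-1}$, of the nonnegative second differences $u(y_Q+v)+u(y_Q-v)-2u(y_Q)$, with $u=u_b$ or $u_{b^+}$. For fixed $v$, the centres form $O(\rho_m^{2-d})$ progressions with step $v$. Along each one the second differences telescope to a sum $\preceq\rho_m$. Since $|Q|=\rho_m^{d-1}$, \eqref{eq:flat} follows.

Call $(b,Q)$ \emph{accepted} if $m=0$ or if $u_{b^+}-u_b\ge2\Delta_{b,Q}$ on $3Q$, and \emph{rejected} otherwise. For a rejected pair,
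\begin{equation}\label{eq:reject}
u_{b^+}-u_b\le12\Delta_{b,Q}\qquad\text{on }3Q.
\end{equation}
To see this, consider the affine function $\ell_{b^+,Q}-\ell_{b,Q}+\Delta_{b,Q}$. On $6Q$ it exceeds $u_{b^+}-u_b\ge0$ by an amount in $[0,2\Delta_{b,Q}]$. Being nonnegative on $6Q$, it varies by a factor of at most $3$ on $3Q$. It is also less than $4\Delta_{b,Q}$ somewhere on $3Q$, which gives \eqref{eq:reject}.

Let $S_m$ be given by Lemma~\ref{lem:step} with $s=s_m$ and $\omega=\omega_m$, using only normal densities if $r=\infty$. Put $S_{b,Q}(x)=S_m(z-\ell_{b,Q}(y)-\Delta_{b,Q})$. On $3Q$ we have $u_b\le\ell_{b,Q}+\Delta_{b,Q}\le u_b+\Delta_{b,Q}$. Hence, for $x\in\B$ with $y\in3Q$,
\begin{equation}\label{eq:accept}
|I_b-S_{b,Q}|\le\I\{u_b\le z<u_b+2\Delta_{b,Q}\}+\eps.
\end{equation}

\emph{Step 4: the approximation.} Where a level is rejected, its weight is passed to its parent. Let $\bar\chi_b$ be the sum of $\chi_Q$ over the rejected pairs $(b,Q)$. Starting from the deepest levels, define
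\[
\Psi_b(y)=w_b+\sum_{a\text{ child of }b}\Psi_a(y)\bar\chi_a(y),\qquad
G=\sum_{(b,Q)\text{ accepted}}\Psi_b\,\chi_Q\,S_{b,Q}.
\]
By Step 2, $0\le\Psi_b\le\eta_me^b$. The recursion gives $\sum_bw_bI_b=\sum_b\Psi_b(I_b-\bar\chi_bI_{b^+})$. Therefore, on $\B$,
\[
\sum_bw_bI_b-G=\sum_b\Psi_b\Big\{\sum_{Q\text{ acc.}}\chi_Q(I_b-S_{b,Q})+\sum_{Q\text{ rej.}}\chi_Q(I_b-I_{b^+})\Big\}+O(\eps).
\]
Let $A_b$ be the set of $x\in\B$ such that $u_b\le z<u_b+12\Delta_{b,Q}$ for some $Q\in\mathcal Q_m$ with $y\in3Q$, and such that $z<u_{b^+}$ if $m\ge1$. By \eqref{eq:reject}, \eqref{eq:accept} and the acceptance rule, the term in braces is at most $\I_{A_b}+\eps$ in absolute value. By \eqref{eq:flat}, $|A_b|\preceq s_m$.

We have $e^b\le F$ on $A_b$, and for fixed $m\ge1$ the sets $A_b$ of depth $m$ are disjoint. At depth zero, the sum of $e^b$ over integers $b\le\log F$ is at most $2F$. Let $A^m$ be the union of the $A_b$ of depth $m$. With \eqref{eq:levels} we obtain
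\begin{equation}\label{eq:FG}
|F-G|\le F\Big(\sqrt h+2\sum_m\eta_m\I_{A^m}\Big)+\eps\ \text{ on }\B,\qquad |A^m|\preceq h/\eta_m^2.
\end{equation}

\emph{Step 5: conversion into kernels.} The function $\Psi_b\chi_Q$ is a positive combination of products $\chi_Q\prod_j\chi_{Q_j}$, in which the $Q_j$ have distinct depths greater than $m$. Precisions add when normal densities are multiplied, and $\sum_{j\ge m}\rho_j^{-2}\le2\rho_m^{-2}$. So $\Psi_b\chi_Q=\nu*\phi_{\sigma^2I}$ with $\sigma=\rho_m/(2L)$, for a measure $\nu\ge0$ with $\|\nu\|\le e|Q|$. The mass of $\nu$ outside $5Q$ is negligible, since the integral of $\chi_Q$ outside $3Q$ is negligible.

By Lemma~\ref{lem:discrete}(a), we can replace $\Psi_b\chi_Q$ by a combination of $\preceq1$ normal densities $\phi_{\sigma^2I}(y-y_i)$, with $y_i\in5Q$. This turns $G$ into a function $\tilde G$ with $\|\tilde G-G\|_\infty\le\eps$.

Each term of $\tilde G$ is a normal density in $y$ times a density from Lemma~\ref{lem:step} in $z-\ell_{b,Q}(y)-\Delta_{b,Q}$. This shear and its inverse have norm $\preceq1$. The term is thus a multiple of a kernel $f_\theta$, and at depth $m$
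\begin{equation}\label{eq:each}
1+\|\Omega^{-1}\|+|\lambda|^r\preceq\omega_m^{-2}+(\omega_m/s_m)^r\preceq s_m^{-\gamma},
\end{equation}
where the powers $r$ are omitted if $r=\infty$.

We now multiply by $W$. A normal term times $W$ is a multiple of a normal density that still satisfies \eqref{eq:each}. A skewed term $f_\theta$ is multiplied by the constant $W(\xi)$ instead. Let $g$ be the resulting positive combination of kernels.

A skewed term has $|\xi|\preceq1$ and $\|\Omega\|\preceq\rho_m^2$, so it has negligible mass outside a ball of radius $\preceq\rho_m$ centred at $\xi$. On that ball $|\nabla\log W|\preceq1$, and $\rho_m\le h^{1/4}$, so $|W(\xi)/W(x)-1|\preceq\rho_m$. Let $G_m$ be the sum of the skewed terms of $\tilde G$ of depth $m$. Up to a function with negligible integral,
\begin{equation}\label{eq:freeze}
|g-\tilde GW|\preceq W\sum_m\rho_mG_m.
\end{equation}

The skewed part of $S_m$ is at most $2\cdot\I\{0\le t\le\bar\rho_m\}+\eps$, for some $\bar\rho_m\preceq\rho_m$. Hence $G_m\le G_m^*+\eps$, where
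\[
G_m^*=2\sum\Psi_b\,\chi_Q\,\I\{y\in3Q,\ 0\le z-\ell_{b,Q}(y)-\Delta_{b,Q}\le\bar\rho_m\}
\]
and the sum is over the accepted pairs of depth $m$. We claim that
\begin{equation}\label{eq:Gm}
\int_\B G_m^*\preceq\rho_m,\qquad G_m^*\preceq(\eta_m/\rho_m)\,F\ \text{ on }\B.
\end{equation}
The first bound holds because each of the $\preceq1/\eta_m$ levels contributes $\preceq\eta_m\rho_m$.

For the second, fix $x\in\B$. A level that contributes at $x$ has $z\ge u_b(y)$, so it contributes at most $2\eta_mF(x)$. For $m=0$ there are only $\preceq1$ levels. For $m\ge1$, choose for each contributing level a contributing cube, and let $t_b=\ell_{b,Q}(y)+\Delta_{b,Q}\in[z-\bar\rho_m,z]$. The acceptance rule gives $[t_b,t_b+s_m)\subset[u_b(y),u_{b^+}(y))$, and these intervals are disjoint for different $b$ of depth $m$. So at most $1+\bar\rho_m/s_m\preceq1/\rho_m$ levels contribute, which proves \eqref{eq:Gm}.

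\emph{Step 6: error and cost.} Since $\tilde G\le h^{-C}$ everywhere, \eqref{eq:FG} and \eqref{eq:freeze} give $|FW-g|\le E_1+E_2$, where $E_2\ge0$, $\int E_2\le\eps$ and
\[
0\le E_1\preceq W\I_\B\Big\{\sqrt h\,F+\sum_m\big(\eta_mF\I_{A^m}+\rho_mG_m^*\big)\Big\}.
\]
The function $E_1$ vanishes where $F$ does. Distinguishing whether $E_1\le E_2$ or not, we get $(\sqrt{FW}-\sqrt g)^2\le4E_1^2/(FW)+2E_2$, with $0/0=0$. There are $\preceq1$ depths and $\eta_m\rho_m^2=h$. So \eqref{eq:FG} and \eqref{eq:Gm} yield
\[
d_H^2(FW,g)\preceq h+\sum_m\Big(\eta_m^2|A^m|+\rho_m^2\cdot\frac{\eta_m}{\rho_m}\cdot\rho_m\Big)\preceq h.
\]
The number of kernels of depth $m$ is $\preceq\eta_m^{-1}\rho_m^{1-d}=h^{-1}s_m^{(3-d)/2}$. Since $h\le s_m\le\sqrt h$, this gives the bound on $k$. By \eqref{eq:each}, their total cost is $\preceq h^{-1}s_m^{(3-d)/2-\gamma}$. The exponent of $s_m$ is not positive, so this is at most $h^{-(d-1)/2-\gamma}$.
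\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Now $L=\log(1/\tau)$, and $\eps$ is negligible with respect to this $L$. Let $A$ be the set of points of $D\cap U$ within distance $\tau$ of $\partial D$. Then $|A|\ge c\tau$. Since $\partial D$ is locally a Lipschitz graph, a subset of $A$ of diameter at most $t\ge\tau$ has volume at most $C\tau t^{d-1}$.

Given $\theta$, choose orthonormal axes $e_1,\dots,e_d$ with $\lambda=|\lambda|e_1$, and put $v(x)=\Omega^{-1/2}(x-\xi)$. Define a set and a box by
\begin{align*}
E_\theta&=\{x:\ |v(x)|\le L,\ \lambda^Tv(x)\ge-L\},\\
\Gamma_\theta&=\big\{w:\ \textstyle\max_j|w_j|\le1/L,\ w_1\ge-1/(L+L|\lambda|)\big\}.
\end{align*}
The mass of $f_\theta$ outside $E_\theta$ is negligible, uniformly in $\theta$. We have $\Phi(a-1/L)\ge c\,\Phi(a)$ for $a\ge-L$, and hence
\[
f_\theta(x+\Omega^{1/2}w)\ge c\,f_\theta(x),\qquad x\in E_\theta,\ w\in\Gamma_\theta.
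\]
Let $A_\theta=\{x\in A\cap E_\theta:\ x+\Omega^{1/2}\Gamma_\theta\subset D\}$. If $x\in(A\cap E_\theta)\setminus A_\theta$, convexity of $D$ implies that $x+\Omega^{1/2}w\notin D$ for one of the $2^d$ vertices $w$ of $\Gamma_\theta$. Translating by each vertex in turn gives
\[
\int_{A\setminus A_\theta}f_\theta\le C\int_{D^c}f_\theta+\eps.
\]
Put $A'=A\setminus\bigcup_iA_{\theta_i}$. Since $\int_{D^c}g\le d_H^2(f_0,g)$,
\[
\int_{A'}f_0\le2\int_{A'}g+2d_H^2(f_0,g)\le C\,d_H^2(f_0,g)+2\int g'+\eps.
\]
The density $f_0$ is bounded below on $A$. So if the constant in the statement is small enough, the sets $A_{\theta_i}$ cover at least half of $A$.

Suppose that $x\in A_\theta$. Then $D$ contains the ball of radius $\|\Omega^{-1}\|^{-1/2}/(L+L|\lambda|)$ centred at $x$. This radius is at most $\tau$, which is the first inequality in \eqref{eq:active}. For $d=1$ the proof is complete.

Let $d\ge2$ and $x,x'\in A_\theta$, labelled so that $v(x')-v(x)$ has a nonnegative first coordinate. By strong convexity, some ball of radius $R_0$ contains $D$ and has on its boundary a point of $\partial D$ nearest to $x'$. Take its centre as the origin, so that $R_0^2-|x'|^2\le2R_0\tau$.

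Both points $x'\pm\Omega^{1/2}e_2/L$ lie in this ball. Hence $|\Omega^{1/2}e_2|^2\le2R_0L^2\tau$, which is the second inequality in \eqref{eq:active}. Moreover, with $t=1/(2L^2)$ we have $t\{v(x')-v(x)\}\in\Gamma_\theta$. Therefore
\[
R_0^2\ge|x'+t(x'-x)|^2=(1+t)|x'|^2-t|x|^2+t(1+t)|x-x'|^2.
\]
As $|x|\le R_0$, we obtain $|x-x'|^2\le4R_0L^2\tau$. Thus $|A_\theta|\le C\tau(L^2\tau)^{(d-1)/2}$, and at least $c(L^2\tau)^{-(d-1)/2}$ of the sets $A_{\theta_i}$ are nonempty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evidence}]
We use two standard facts. For densities $p$ and $q$,
\begin{equation}\label{eq:kl}
\int p\,\Big(\log\frac pq\Big)^j\le C\,d_H^2(p,q)\,\big(1+\log\|p/q\|_\infty\big)^j,\qquad j=1,2
\end{equation}
(Ghosal and van der Vaart, 2007, Lemma 8). Also, suppose that both integrals, with $p=\bar f_0$, are at most $t$ for all $q$ in a set $\mathcal A$. Then $\int\mathcal L_n\,d\Pi\ge\Pi(\mathcal A)e^{-2nt}$ with probability at least $1-1/(nt)$ (Ghosal et al., 2000, Lemma 8.1).

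Take $g$ from Theorem~\ref{th:approx} with $h=\delta_n$, and add the kernel $N(0,I)$ with weight $1/n$. Write the normalized result as $\sum_{i\le k}p_i^*f_{\theta_i^*}$. The first sum in \eqref{eq:budget} is $\preceq n\delta_n$, and in particular $k\le n$.

Let $\mathcal A$ be the event that, for each $i\le k$, the entries of $(\xi_i,\Omega_i^{-1},\lambda_i)$ are within $n^{-A}$ of those of $\theta_i^*$, and $V_i$ is within $n^{-4}$ of the stick-breaking ratio that generates $p_i^*$. The eigenvalues of $\Omega_i^*$ lie in $[n^{-C},n^C]$. So for a large constant $A$, on $\mathcal A$ we have $\|f_{\theta_i}-f_{\theta_i^*}\|_1\le n^{-2}$ and $\sum_{i\le k}|\pi_i-p_i^*|\le n^{-2}$. It follows that $d_H^2(\bar f_0,f)\preceq\delta_n$.

The added kernel ensures that $f\ge\exp(-C\log^2n)$ on $\B_n$, and $\bar f_0$ is bounded. Hence we can take $t=\delta_n\log^Cn$.

Each condition on $V_i$ has probability at least $n^{-C}$. Since $|\xi_i^*|\preceq1$, the Wishart, normal and shape densities show that the condition on $\theta_i$ has negative log probability $\preceq1+\|(\Omega_i^*)^{-1}\|+|\lambda_i^*|^r$. By \eqref{eq:budget}, $-\log\Pi(\mathcal A)\preceq n\delta_n$.
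\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
The variable $-\log\sum_{i>N}\pi_i$ is Gamma$(N,\alpha)$. Hence
\[
\Pi\Big(\sum_{i>N}\pi_i>n^{-2}\Big)\le\frac{(2\alpha\log n)^N}{N!}\le e^{-N}.
\]
Under $P_0$, $\cost(\theta)$ has a finite exponential moment. For large $C_0$, Chernoff's inequality then gives $\Pi(\mathcal S_N^c)\le2e^{-N}$. The first claim follows from Jensen's inequality, because $E\mathcal L_n(f)\le1$.

The kernels with $\|\Omega^{-1}\|\le C_0n$ can be split into $n^C$ sets of diameter at most $2n^{-2}$ in $L_1(\B_n)$. Indeed, for a large $C'$, those with $\|\Omega\|>n^{C'}$ or $|\xi|>n^{C'}$ give $\B_n$ mass at most $n^{-2}$ and form one set. For the others, $f_\theta$ is $n^C$-Lipschitz in $(\xi,\Omega)$ in the $L_1$ norm, uniformly in $\lambda$. This holds because $\int(1+|v|)\,|\nabla\{\phi_I(v)\Phi(\lambda^Tv)\}|\,dv\le C$.

No tail condition on $\lambda$ is needed. Changing $\lambda$ to $\lambda'$ moves $f_\theta$ in $L_1$ by twice the probability that $Z$ lies between $\lambda^TZ'$ and $\lambda'^TZ'$, where $(Z,Z')\sim N(0,I_{d+1})$. This equals $2/\pi$ times the angle between $(1,\lambda)$ and $(1,\lambda')$, so a grid on the sphere suffices.

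Using also a grid of mesh $n^{-3}$ for $\pi_1,\dots,\pi_N$, we split $\mathcal S_N\cap\{d_H^2(\bar f_0,f)\ge\tau\}$ into $n^{CN}$ sets $\mathcal A$ of diameter at most $Cn^{-2}$ in $L_1(\B_n)$. Every average $q$ of the densities in one such set satisfies
\[
\int\sqrt{\bar f_0\,q}\le1-\tau/2+C/n.
\]
As in Walker (2004), $\int_{\mathcal A}\mathcal L_n\,d\Pi=\Pi(\mathcal A)\prod_{i\le n}q_i(X_i)/\bar f_0(X_i)$, where $q_i$ is such an average and depends only on $X_1,\dots,X_{i-1}$. Successive conditioning gives $E(\int_{\mathcal A}\mathcal L_n\,d\Pi)^{1/2}\le Ce^{-n\tau/2}$. Summing over the sets $\mathcal A$ proves the second claim.
\end{proof}

\end{document}
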